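# SHORT PROOFS OF MAJORIZATION-TYPE CONVERGENCE RATE BOUNDS OF SUBSPACE ITERATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of the multiplicative majorization bound of Knyazev and Argentati for the tangents of principal angles in subspace iterations. As in their theorem, the initial angles are less than $\pi/2$, and the transition operator preserves the target subspace and its orthogonal complement and is invertible on the target. The proof deletes one angle at a time by passing to a hyperplane, and then compares volumes. It uses only the min-max principle and determinants. A separate trace argument proves, in a stronger form, their block Lanczos bound for the largest eigenvalues of a Hermitian matrix.

**Key words.** Majorization, principal angles, min-max principle, Ritz values, subspace iterations, block Lanczos method.

## 1. Introduction.

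Knyazev and Argentati [4] estimate the convergence of subspace iterations using all principal angles, rather than only the largest one. Their main result [4, Theorem 2.1] bounds the ratios of the tangents after and before an iteration, in the sense of logarithmic weak majorization. Its main application [4, Theorem 2.5] concerns the block Lanczos method. Further bounds for block filters, built on the Rayleigh-Ritz majorization bounds of [5], appear in [11]; we do not treat those refinements.

The proof in [4] represents the tangents as the singular values of a matrix $T$ (see also [12]). It shows that an iteration multiplies $T$ on both sides, and then invokes a three-factor form of the Gelfand-Naimark theorem [1, Section III.4]. The difficulty lies in that last theorem. Its simplest proof known to us is the splitting argument of Li and Mathias [6].

In section 2 we prove the main result directly, without any majorization theorem. In subsection 2.1 we give an independent proof of the Lanczos bound. Neither proof uses a result of [4] or [5].

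Both proofs draw on older ideas. Induction by restriction to a hyperplane goes back to Wielandt [9]; see also the inductive proofs in [1, Sections III.3–III.4]. Comparing selected eigenvalues on a common subspace is the method of Hersch and Zwahlen [2], recently extended in [10]. Our deletion step is a stripped-down form of these ideas, applied to two Rayleigh quotients with different denominators. In subsection 2.1, the choice of basis comes from Rutishauser [7] and Saad [8], and splitting a matrix at one of its eigenvalues is the device of [6].

## 2. Convergence Rate Bounds for Principal Angles.

We work in $\mathbb C^n$; the real case is identical. We first recall the standard facts that we need.

A *Rayleigh quotient* $\rho$ on a $q$-dimensional space $\mathcal Y$ is a ratio of two Hermitian quadratic forms with positive definite denominator. Its Ritz values $\rho_1(\mathcal Y)\ge\dots\ge\rho_q(\mathcal Y)$ and Ritz vectors are obtained by diagonalizing the two forms simultaneously. Hence the product of the Ritz values is the ratio of the determinants of the two forms, in any basis. The Courant-Fischer min-max principle, over subspaces $\mathcal S\subseteq\mathcal Y$, reads

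$$
\rho_i(\mathcal Y)=\max_{\dim \mathcal S=i}\ \min_{0\ne y\in \mathcal S}\rho(y)=\min_{\dim \mathcal S=q-i+1}\ \max_{0\ne y\in \mathcal S}\rho(y). \tag{2.1}
$$

For a subspace $\mathcal L\subseteq\mathcal Y$ of codimension $d$ it gives the interlacing inequalities

$$
\rho_i(\mathcal Y)\ge\rho_i(\mathcal L)\ge\rho_{i+d}(\mathcal Y). \tag{2.2}
$$

Let $S(G)=[s_1(G),s_2(G),\dots]$ list the singular values of an operator $G$ in decreasing order, followed by zeros if needed. For a matrix $U$ with $m$ columns, put $\operatorname{vol}U=\det(U^HU)^{1/2}$. If the columns lie in the domain of $G$, then

$$
\operatorname{vol}(GU)\le s_1(G)\cdots s_m(G)\operatorname{vol}U. \tag{2.3}
$$

Indeed, both sides vanish if the columns are dependent. Otherwise $(\operatorname{vol}(GU)/\operatorname{vol}U)^2$ is the product of the Ritz values of $\|Gu\|^2/\|u\|^2$ on the range of $U$, and the $j$th of these is at most $s_j^2(G)$ by (2.2).

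Let $P$ and $Q$ be the orthogonal projectors onto the target subspace $\mathcal X$ and onto $\mathcal X^\perp$. For $\dim\mathcal Y\le\dim\mathcal X$, let $\Theta(\mathcal Y,\mathcal X)=[\theta_1,\dots,\theta_q]$ be the principal angles from $\mathcal Y$ to $\mathcal X$, in decreasing order. By definition, their squared cosines are the Ritz values of $c(y)=\|Py\|^2/\|y\|^2$ on $\mathcal Y$. Thus $\Theta(\mathcal Y,\mathcal X)<\pi/2$ means that $P$ is injective on $\mathcal Y$. In that case, since $1/c-1$ is a decreasing function of $c$, (2.1) gives

$$
\tan^2\theta_i(\mathcal Y,\mathcal X)=\rho_i(\mathcal Y),\qquad\text{where }\ \rho(y)=\frac{\|Qy\|^2}{\|Py\|^2}. \tag{2.4}
$$

We can now state the main result. The transition operator $F$ need not be Hermitian, and it may be singular on $\mathcal X^\perp$.

**Theorem 2.1.** *Let $q=\dim\mathcal Y\le\dim\mathcal X$ and $\Theta(\mathcal Y,\mathcal X)<\pi/2$. Suppose that $F\mathcal X\subseteq\mathcal X$, $F\mathcal X^\perp\subseteq\mathcal X^\perp$, and $F|_{\mathcal X}$ is invertible. Put $a=S((F|_{\mathcal X})^{-1})$ and $b=S(F|_{\mathcal X^\perp})$. Then $\dim F\mathcal Y=q$, $\Theta(F\mathcal Y,\mathcal X)<\pi/2$, and every set $J\subseteq\{1,\dots,q\}$ of $m\ge1$ indices satisfies*

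$$
\prod_{i\in J}\tan\theta_i(F\mathcal Y,\mathcal X)\ \le\ \prod_{j=1}^m a_jb_j\ \prod_{i\in J}\tan\theta_i(\mathcal Y,\mathcal X). \tag{2.5}
$$

**Proof.** The operator $F$ commutes with $P$ and $Q$. Hence $PF=FP$ is injective on $\mathcal Y$, which proves the first two claims. We fix $m$ and prove (2.5) by induction on $q\ge m$.

If $q=m$, let the columns of $Y$ be a basis of $\mathcal Y$. By (2.4), the two products of tangents in (2.5) are

$$
\frac{\operatorname{vol}(FQY)}{\operatorname{vol}(FPY)}\qquad\text{and}\qquad\frac{\operatorname{vol}(QY)}{\operatorname{vol}(PY)}.
$$

By (2.3), $\operatorname{vol}(FQY)\le b_1\cdots b_m\operatorname{vol}(QY)$ and $\operatorname{vol}(PY)\le a_1\cdots a_m\operatorname{vol}(FPY)$. This gives (2.5).

If $q>m$, pick any index $r\notin J$. On every subspace of $\mathcal Y$, the Ritz values of $\rho$ and of $\rho'(y)=\rho(Fy)$ are the squared tangents before and after applying $F$. Let $v_i$ and $v_i'$ be the Ritz vectors of $\rho$ and $\rho'$ on $\mathcal Y$. Choose a hyperplane $\mathcal L\subset\mathcal Y$ containing the $q-1$ vectors

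$$
v'_1,\dots,v'_{r-1},\ v_{r+1},\dots,v_q .
$$

Then

$$
\begin{aligned}
\rho'_i(\mathcal Y)&\le\rho'_i(\mathcal L), &\qquad \rho_i(\mathcal L)&\le\rho_i(\mathcal Y) &\qquad&\text{for } i<r,\\
\rho'_i(\mathcal Y)&\le\rho'_{i-1}(\mathcal L), & \rho_{i-1}(\mathcal L)&\le\rho_i(\mathcal Y) &&\text{for } i>r.
\end{aligned}
$$

The first and last of these inequalities follow from (2.1) on $\mathcal L$, with $\mathcal S=\operatorname{span}\{v_1',\dots,v_i'\}$ and $\mathcal S=\operatorname{span}\{v_i,\dots,v_q\}$, respectively. The other two are (2.2).

Now replace $\mathcal Y$ by $\mathcal L$, and lower by one the indices in $J$ that exceed $r$. The left-hand side of (2.5) does not decrease, and the right-hand side does not increase. The induction hypothesis completes the proof. $\square$

Recall that $x\prec_w y$ means that, for each $m$, the sum of any $m$ components of $x$ is at most the sum of the $m$ largest components of $y$. Inequalities (2.5) therefore say that

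$$
\log\frac{\tan\Theta(F\mathcal Y,\mathcal X)}{\tan\Theta(\mathcal Y,\mathcal X)}\ \prec_w\ \log\,[a_1b_1,\dots,a_qb_q],
$$

where, as in [4], the product form is meant if zeros occur. For $\dim\mathcal Y=\dim\mathcal X$ this is [4, Theorem 2.1] in full.

Let us compare the two routes. The one through [4] and [6] constructs $T$ and its transformation rule. It then runs a scaling, splitting, and determinant argument for each of the two outer factors, and extends the result to rectangular and singular matrices. In the proof above, one hyperplane serves for both factors, and $F$ is never modified. We divide only by the positive numbers $\operatorname{vol}(PY)$ and $\operatorname{vol}(FPY)$, so zero angles and singular $F$ need no limiting argument. The Gelfand-Naimark inequalities become a consequence: take $\mathcal Y=\{(x,Tx)\}$ and $F=I\oplus G$, so that the two vectors of tangents are $S(T)$ and $S(GT)$.

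Questions 2.1 and 2.2 in [4] concern unequal dimensions. Theorem 2.1 covers the case $\dim\mathcal Y<\dim\mathcal X$. If $\dim\mathcal Y>\dim\mathcal X$ and $\Theta(\mathcal X,\mathcal Y)<\pi/2$, then (2.5) remains true for the angles $\Theta(\mathcal X,\mathcal Y)$ and $\Theta(\mathcal X,F\mathcal Y)$, although $F$ may lower the dimension of $\mathcal Y$. To see this, apply the theorem to the orthogonal projection $\mathcal Z$ of $\mathcal X$ onto $\mathcal Y$. It satisfies $\dim\mathcal Z=\dim\mathcal X$ and $\Theta(\mathcal X,\mathcal Z)=\Theta(\mathcal X,\mathcal Y)$, while $F\mathcal Z\subseteq F\mathcal Y$ gives $\Theta(\mathcal X,F\mathcal Y)\le\Theta(\mathcal X,F\mathcal Z)$.

### 2.1. Convergence Rate Bounds for Block Lanczos Ritz Values.

In [4] the Lanczos bound is obtained by converting (2.5) into an additive bound and combining it with a Rayleigh-Ritz majorization bound; see [5, Theorem 2.4]. We replace this chain by one weighted trace inequality.

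Let $A$ be Hermitian with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. Let $\mathcal X$ be spanned by the orthonormal columns of $X$, where $AX=X\Lambda$ and $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_p)$. We assume $\lambda_{p+1}>\lambda_n$, which is needed to define the Chebyshev polynomial and the convergence factors of [4]:

$$
f(\lambda)=T_k\!\left(\frac{2\lambda-\lambda_{p+1}-\lambda_n}{\lambda_{p+1}-\lambda_n}\right),\qquad \sigma_i=f(\lambda_i)^{-2},\quad i=1,\dots,p.
$$

Here $T_k(\cos\phi)=\cos k\phi$. Thus $|f|\le1$ on $[\lambda_n,\lambda_{p+1}]$ and $0<\sigma_1\le\dots\le\sigma_p$.

For a $p$-dimensional initial subspace $\mathcal X_0$, let $\eta_1\ge\dots\ge\eta_p$ be the largest Ritz values of $A$ on $\mathcal K=\mathcal X_0+A\mathcal X_0+\dots+A^k\mathcal X_0$. Let $\mu$ be the smallest Ritz value of $A$ on $\mathcal X+\mathcal K$. By (2.2), $\mu\le\eta_i\le\lambda_i$. The relative errors are

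$$
\varepsilon_i=\frac{\lambda_i-\eta_i}{\eta_i-\mu}\ge0,
$$

with $\varepsilon_i=0$ whenever $\eta_i=\lambda_i$.

**Theorem 2.2.** *In this setting, let $\Theta(\mathcal X_0,\mathcal X)<\pi/2$. Then all $\varepsilon_i$ are finite, and*

$$
[\varepsilon_1/\sigma_1,\dots,\varepsilon_p/\sigma_p]\ \prec_w\ \tan^2\Theta(\mathcal X_0,\mathcal X). \tag{2.6}
$$

*Consequently, with the product of vectors taken componentwise,*

$$
[\varepsilon_1,\dots,\varepsilon_p]\ \prec_w\ [\sigma_p,\dots,\sigma_1]\tan^2\Theta(\mathcal X_0,\mathcal X). \tag{2.7}
$$

**Proof.** It suffices to prove (2.6) with an arbitrary $\mu'<\mu$ in place of $\mu$, and then let $\mu'\uparrow\mu$. Shifting $A$, we may take $\mu'=0$. The quadratic form of $A$ is then positive definite on $\mathcal X+\mathcal K$, and $\varepsilon_i=\lambda_i/\eta_i-1$.

Choose the basis matrix $Y$ of $\mathcal X_0$ with $PY=X$. By (2.4), the eigenvalues of $M=Y^HQY$ are $t_j=\tan^2\theta_j(\mathcal X_0,\mathcal X)$. Fix a set $J$ of $m$ indices, and let $N$ be the positive part of $M-t_mI$. Then

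$$
N\ge0,\qquad M\le t_mI+N,\qquad \operatorname{tr}N=\sum_{j=1}^m(t_j-t_m).
$$

Put $D=f(\Lambda)^{-1}$ and $Z=f(A)YD=X+V$, where $V=f(A)QYD$. The columns of $Z$ are independent and lie in $\mathcal K$. Those of $V$ lie in $\mathcal X^\perp\cap(\mathcal X+\mathcal K)$. Therefore

$$
Z^HAZ=\Lambda+V^HAV\ge\Lambda,\qquad Z^HZ=I+V^HV\le I+DMD .
$$

Let $\nu_1\le\dots\le\nu_p$ be the eigenvalues of

$$
B=\Lambda^{-1/2}(I+t_mD^2+DND)\Lambda^{-1/2}.
$$

For $z=Z\Lambda^{-1/2}u$ we have $z^HAz\ge u^Hu$ and $z^Hz\le u^HBu$, so (2.1) gives $\nu_i\ge1/\eta_i$. Also $B\ge\operatorname{diag}(d_1,\dots,d_p)$, where the numbers $d_i=(1+t_m\sigma_i)/\lambda_i$ are nondecreasing. Hence $\nu_i\ge d_i$.

Applying (2.2) to the leading blocks of $B$ gives $\sum_{i\le l}\nu_i\le\sum_{i\le l}B_{ii}$ for every $l$. The weights $w_i=\lambda_i/\sigma_i$ are positive and nonincreasing, so summation by parts yields $\sum_iw_i\nu_i\le\sum_iw_iB_{ii}$. Thus

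$$
\sum_{i\in J}\Big(\frac{\varepsilon_i}{\sigma_i}-t_m\Big)
=\sum_{i\in J}w_i\Big(\frac1{\eta_i}-d_i\Big)
\le\sum_{i=1}^pw_i(\nu_i-d_i)
\le\sum_{i=1}^pw_i(B_{ii}-d_i)=\operatorname{tr}N .
$$

Adding $mt_m$ to both sides proves (2.6).

Finally, for any $i_1>\dots>i_m$, (2.6) and summation by parts with the nonincreasing weights $\sigma_{i_j}$ give

$$
\sum_{j=1}^m\varepsilon_{i_j}\le\sum_{j=1}^m\sigma_{i_j}t_j\le\sum_{j=1}^m\sigma_{p+1-j}\,t_j,
$$

which is (2.7). $\square$

Bound (2.7) is [4, Theorem 2.5]. We read that theorem as a weak majorization, as the discussion following it specifies, with the factors in the decreasing order of [4, Theorem 2.4]. This reading is necessary. Take $A=\operatorname{diag}(3,2,1,0)$, $p=2$, $k=1$, and $\mathcal X_0=\operatorname{span}\{e_1,e_2+e_3+e_4\}$. Then

$$
\tan^2\Theta=[2,0],\qquad [\sigma_1,\sigma_2]=[1/25,\,1/9],\qquad [\varepsilon_1,\varepsilon_2]=[0,\,5-2\sqrt6].
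$$

Since $5-2\sqrt6>2/25$, the bound fails both as a componentwise inequality and as a majorization with increasing factors.

It remains to compare (2.6) with the earlier bound

$$
\varepsilon_i\le\sigma_i\tan^2\theta_1(\mathcal X_0,\mathcal X),\qquad i=1,\dots,p; \tag{2.8}
$$

see [3, Chapter 2] and [4, Theorem 2.6]. As observed in [4], (2.7) and (2.8) have different advantages: the former uses every initial angle, while the latter assigns each eigenvalue its own factor. Bound (2.6) does both. It implies (2.7), and its case $m=1$ is (2.8).

## Conclusions.

The multiplicative majorization bound for subspace iterations reduces to a comparison of volumes, because any unwanted angle can be deleted by passing to a hyperplane. The block Lanczos bound follows from a weighted trace inequality, which also retains the individual Chebyshev factors. Both arguments rest on the min-max principle and require no prior majorization result.
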